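# All momenta lead to zigzag: a universal refreshment limit for Hamiltonian dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamiltonian Monte Carlo and the zigzag sampler both use an auxiliary variable to keep moving in a consistent direction. Nishimura, Zhang and Suchard linked the two by showing that Hamiltonian dynamics with Laplace momentum becomes the zigzag process when the momentum magnitudes are redrawn ever more often and the signs are kept. Their theorem and its later extension rely on exponentially distributed magnitudes, on redrawing them from scratch, and on a twice differentiable potential. We show that none of the three is needed. Strong convergence to a zigzag process holds for all weakly differentiable potential and kinetic energies whose gradients have finite mean, and for every continuous Metropolis-type update of the magnitudes. In particular, ordinary Hamiltonian dynamics with Gaussian momentum converges to the canonical zigzag process run at a constant speed. Laplace momentum, possibly asymmetric, is characterized as the only choice for which the two paths can be made identical with probability tending to one. For this choice, we prove such an exact coupling under every ergodic coordinate-wise update that has an absolutely continuous component.

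## 1 Introduction

Hamiltonian Monte Carlo (HMC) moves through a target distribution along solutions of Hamilton's equation (Duane et al. 1987). The zigzag sampler moves along straight lines and reverses one velocity component at a time, at random moments (Bierkens et al. 2019). The first mechanism is deterministic and usually smooth, while the second is a piecewise deterministic Markov process (PDMP). Nishimura et al. (2020) noticed that their trajectories look alike when HMC uses Laplace momentum.

Nishimura, Zhang and Suchard (2021), henceforth NZS, turned this resemblance into a theorem. They run Hamiltonian dynamics with Laplace momentum, which they call *Hamiltonian zigzag*, and replace the magnitudes $|p_i|$ by fresh exponential variables at intervals of length $h$. As $h\to0$, the resulting path can be coupled to coincide with *Markovian zigzag* on any bounded time interval with probability tending to one (their Theorem 3.2). The proof uses local bounds on the Hessian of the potential. It also uses the fact that a fresh magnitude has the same law as the exponential clock of a Poisson process.

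NZS attribute the connection to the kink in the Laplace kinetic energy, and suggest that a broader one would have to leave classical Hamiltonian dynamics. Chin and Nishimura (2024, Theorem 3.3) take that route. They construct bouncing dynamics driven by an exponential inertia variable and recover the bouncy particle and boomerang samplers in the limit. They again assume twice continuously differentiable potentials and redraw the inertia from scratch. Other known limits go in the opposite direction, from jump processes to Hamiltonian dynamics (Monmarché et al. 2020; Deligiannidis et al. 2021; Barboni et al. 2026).

This article shows that the zigzag limit is a general property of Hamiltonian dynamics. We allow any momentum distribution and any target whose energies are weakly differentiable with gradients of finite mean. The momentum need not be symmetric or have independent coordinates. The magnitudes may be updated by an autoregressive step, a Metropolis step, or any other continuous reversible kernel of that type. In all these cases the position and the momentum signs converge strongly to a zigzag process (Theorem 3.2). The limit does not depend on the update, and it depends on the kinetic energy only through the mean velocity in each orthant.

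We also determine what is special about Laplace momentum. It is the only momentum, up to a rescaling of each half-axis, for which the coupled paths can be made identical. For it, exact coupling holds under coordinate-wise updates that need be neither continuous nor reversible (Theorem 3.3). These results allow any initial position with a density. For continuously differentiable potentials we also treat every fixed initial state, which recovers the theorem of NZS as a special case (Theorem 3.4). Along the way we confirm their expectation that Hamiltonian zigzag is well defined under much weaker conditions than they impose (Theorem 2.1).

Our proofs keep the interval-by-interval coupling strategy of NZS but cannot use their shared exponential clocks. Instead, invariance bounds the expected number of sign changes from above, as in Rice's level-crossing formula (Rice 1944). We then exhibit isolated sign changes that already exhaust this bound, which leaves no room for other behavior.

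## 2 Hamiltonian and Markovian dynamics under weak regularity

### 2.1 Hamiltonian dynamics based on general momentum

Let $\pi=e^{-U}$ and $\rho=e^{-K}$ be the probability densities on $\mathbb R^d$ of the position $x$ and the momentum $p$. Write $z=(x,p)$ and $\Pi=\pi\otimes\rho$. Hamilton's equation is

$$\dot x=\nabla K(p),\qquad \dot p=-\nabla U(x). \tag{1}$$

The following assumption is in force everywhere except in Theorem 3.4.

**Assumption A.** $U,K\in W^{1,1}_{\rm loc}(\mathbb R^d)$, and $\int|\nabla U|\,\pi+\int|\nabla K|\,\rho<\infty$.

The gradients, of which we fix Borel versions, may be discontinuous everywhere and unbounded on every ball. We therefore have to say what solving (1) means. We use the following case of the superposition principle (Ambrosio and Crippa 2014, Theorem 3.4).

> If $\Pi$ is a probability measure and $b\in L^1(\Pi)$ is a Borel vector field with $\operatorname{div}(b\Pi)=0$ in distributions, then for each $h>0$ there is a law on absolutely continuous paths under which $\dot z=b(z)$ at almost every time and $z(t)\sim\Pi$ for all $t\in[0,h]$.

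Assumption A gives $\pi,\rho\in W^{1,1}(\mathbb R^d)$. For the field in (1), $b\Pi=(-\pi\nabla\rho,\rho\nabla\pi)$ is then integrable and divergence free. We call any resulting law, conditioned on its starting point, a *Hamiltonian dynamics*. It is the usual flow whenever (1) has unique solutions. Our results hold for every choice.

We say that the momentum is of *Laplace type* if

$$K(p)=\text{const}+\sum_i c_i(\operatorname{sign}p_i)\,|p_i|,\qquad c_i(\pm1)>0.$$

The velocity is then constant on each orthant, and NZS simulate (1) by an *event-driven rule*. Move $x$ at the current velocity and integrate $\dot p=-\nabla U(x)$ until some $p_i$ reaches zero. Then pass to the adjacent orthant and repeat.

**Theorem 2.1.** *Let the momentum be of Laplace type. From almost every initial state, the event-driven rule is unambiguous, has finitely many events in each bounded time interval, and solves (1). The resulting flow preserves $\Pi$ and is the only Hamiltonian dynamics in the above sense.*

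Theorem 2.1 of NZS assumes that $U\in C^2$ and that the sets $\{\partial_iU=0\}$ consist of lower-dimensional manifolds. Under those assumptions it also gives symplecticity, which we do not need.

### 2.2 The zigzag process attached to a momentum distribution

For $v\in\{\pm1\}^d$, let $O_v=\{p:v_ip_i>0\text{ for all }i\}$, and let $F_iv$ be $v$ with its $i$-th sign reversed. Define

$$w(v)=\frac1{\rho(O_v)}\int_{O_v}\nabla K\,\rho,\qquad \lambda_i(x,v)=\big[w_i(v)\,\partial_iU(x)\big]^+,\qquad \lambda=\sum_i\lambda_i. \tag{2}$$

In this article, *Markovian zigzag* is the process $y^M=(x^M,v^M)$ that moves with velocity $w(v)$ and jumps from $v$ to $F_iv$ at rate $\lambda_i(x,v)$.

Since $\rho\in W^{1,1}(\mathbb R^d)$, its slices $\{p_i=a\}$ depend continuously on $a$ as elements of $L^1(\mathbb R^{d-1})$ and vanish as $|a|\to\infty$. In particular, the marginal density $f_i$ of $p_i$ is bounded and continuous. Let $\sigma_i$ be the measure on $\{p_i=0\}$ whose density is the slice at zero, and let $\Sigma_{i,v}$ be the face shared by $O_v$ and $O_{F_iv}$. Integrating $\rho\,\partial_iK=-\partial_i\rho$ gives

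$$\rho(O_v)\,w_i(v)=v_i\,\sigma_i(\Sigma_{i,v})=-\rho(O_{F_iv})\,w_i(F_iv). \tag{3}$$

If $\rho$ is even in each coordinate, then $w_i(v)=2f_i(0)v_i$. For standard Laplace momentum, $w(v)=v$ and (2) is the canonical zigzag process.

Let $\nu$ be the law of $(x,\operatorname{sign}p)$ under $\Pi$. By (3), the mean event rate is

$$\Lambda:=\int\lambda\,d\nu=\sum_i f_i(0)\int|\partial_iU|\,\pi. \tag{4}$$

When all $f_i(0)>0$, the integrability of $\nabla U$ in Assumption A thus says exactly that this rate is finite.

**Proposition 2.2.** *Markovian zigzag is well defined and non-explosive from $\nu$-almost every state, and it leaves $\nu$ invariant.*

Goldman et al. (2021) and Chevallier et al. (2021) study zigzag processes for other classes of non-smooth targets. Supplement S1 proves Theorem 2.1 and Proposition 2.2.

## 3 Link between general Hamiltonian dynamics and Markovian zigzag

### 3.1 Why the shape of the kinetic energy should not matter

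We begin with a heuristic. Suppose that $p$ has just been drawn from $\rho$ conditioned on $O_v$. Over a short time $h$, the force lowers $|p_i|$ by about $h\,v_i\partial_iU(x)$. The sign of $p_i$ therefore changes if $p$ lies in a layer of that width along the face $\Sigma_{i,v}$. This has probability close to

$$h\,[v_i\partial_iU(x)]^+\,\frac{\sigma_i(\Sigma_{i,v})}{\rho(O_v)}=h\,\lambda_i(x,v),$$

the usual ratio of flux to population from transition state theory. Meanwhile the velocity $\nabla K(p)$ is redrawn many times and averages to $w(v)$.

By (3), the same constant sets the switching rate and the mean speed. Neither a kink in $K$ nor the memoryless property of the exponential law has been used. When the magnitudes are only partly renewed, however, one sign change may trigger another. Section 4.3 shows that this can destroy the limit, so the proofs must rule it out.

### 3.2 Markovian zigzag as a universal refreshment limit

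A *magnitude refreshment* is a Markov kernel $Q$ on momenta that preserves $\rho$ and never changes a sign. We say that $Q$ is of *Metropolis type* if, on each orthant $O_v$,

$$Q(p,dp')=k(p,p')\,\rho(p')\,\mathbf 1_{O_v}(p')\,dp'+\{1-\alpha(p)\}\,\delta_p(dp'). \tag{5}$$

Here $k\ge0$ is symmetric and continuous on $\overline O_v\times\overline O_v$, and $\alpha(p)=\int_{O_v}k(p,p')\rho(p')\,dp'$ is continuous on $\overline O_v$ with values in $(0,1]$. Both functions may depend on $v$, but not on $h$. The *full* refreshment used by NZS is the case $k=1/\rho(O_v)$. We assume no rate of mixing.

Run a Hamiltonian dynamics and apply $Q$ at times $h,2h,\dots$. Let $v^H$ be the right-continuous version of $\operatorname{sign}p$, which exists by Lemma S1, and put $y^H=(x^H,v^H)$. Unless stated otherwise, $y^H$ and $y^M$ start from the same fixed law, under which the position has a Lebesgue density. The initial momentum is drawn from $\rho$ conditioned on $O_{v(0)}$.

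**Theorem 3.1 (Weak convergence).** *Under Assumption A and any refreshment of Metropolis type, $y^H$ converges weakly to $y^M$ in the Skorokhod space $D[0,\infty)$ as $h\to0$.*

This follows from a coupling. The Skorokhod metric on $[0,T]$ is

$$d_T(y,y')=\inf_\ell\max\Big\{\sup_t|\ell(t)-t|,\ \sup_t|y(t)-y'(\ell(t))|\Big\},$$

where $\ell$ ranges over increasing homeomorphisms of $[0,T]$.

**Theorem 3.2 (Strong convergence).** *Under the same hypotheses, the two processes can be coupled for each $h$ so that, for all $T,\epsilon>0$,*

$$\lim_{h\to0}\mathbb P\{d_T(y^H,y^M)>\epsilon\}=0.$$

*More precisely, with probability tending to one, they flip the same coordinates in the same order on $[0,T]$, corresponding flips are less than $\epsilon$ apart in time, and $\sup_{t\le T}|x^H(t)-x^M(t)|<\epsilon$.*

Theorem 3.2 is proved in Supplement S2. As in NZS, it implies Theorem 3.1 by Theorems 3.1 and 16.7 of Billingsley (1999).

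### 3.3 Exact coupling and the role of Laplace momentum

For momentum of Laplace type, the coordinate-wise kinetic energies $r_i=w_i(v)p_i$ are independent of each other and of $v$ under $\rho$. Each has law $\mu=\mathrm{Exp}(1)$. Any Markov kernel $q$ on $(0,\infty)$ that preserves $\mu$ thus defines a *coordinate-wise refreshment*, in which $q$ is applied independently to each $r_i$. We write $\|\cdot\|$ for the total variation distance, normalized to lie in $[0,1]$.

**Theorem 3.3 (Exact coupling).**

*(a) Let the momentum be of Laplace type and the refreshment coordinate-wise. Assume one of the following:*

- *(i) The kernel $q$ is fixed, $\|q^n(r,\cdot)-\mu\|\to0$ for almost every $r$, and $q(r,\cdot)$ has a nonzero absolutely continuous part for $r$ in a set of positive measure.*
- *(ii) The kernel $q$ may depend on $h$, and $\sup_{r,r'}\|q(r,\cdot)-q(r',\cdot)\|\le1-\gamma_h$ with $\gamma_h/h\to\infty$.*

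*Then, for every $T$, the two processes can be coupled so that*

$$\lim_{h\to0}\mathbb P\{y^H\equiv y^M\text{ on }[0,T]\}=1. \tag{6}$$

*(b) Suppose that the momentum is not of Laplace type and that the initial law is $\nu$. Then there is $c>0$ such that the probability in (6) is at most $1-c$, for all $h,T>0$, all magnitude refreshments and all couplings.*

Condition (i) imposes no continuity, reversibility or mixing rate. Condition (ii) lets the individual refreshments become arbitrarily weak. For example, each $r_i$ may be redrawn with probability $\gamma_h\gg h$ and otherwise left alone.

Under Assumption A the force is defined only almost everywhere, which is why the initial position has a density. With a continuous force we can start anywhere.

**Theorem 3.4 (Arbitrary initial state).** *Let $U\in C^1$, with no integrability condition on $\nabla U$. Let the momentum be centered Gaussian or of Laplace type, and use full refreshment. Then the conclusion of Theorem 3.2 holds from every initial state $(x,v)$. In the Laplace case, so does (6).*

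In this theorem one follows any measurable choice of solutions of (1) in the Gaussian case, and the event-driven rule in the Laplace case. The proof shows that either construction breaks down before time $T$ with vanishing probability, so the convention used after a breakdown is immaterial. Theorems 3.3 and 3.4 are proved in Supplements S3 and S4.

## 4 Examples: smooth dynamics, hard walls, and a failure of the limit

### 4.1 Gaussian momentum

Take standard Gaussian momentum, so that (1) is Newton's equation $\ddot x=-\nabla U(x)$. Then $w(v)=cv$, where $c=\mathbb E|p_1|\approx0.80$. The limit is the canonical zigzag process observed at time $ct$.

The same limit arises from the folded version of the partial refreshment of Horowitz (1991),

$$|p_i|\leftarrow\Big|\,\beta|p_i|+\sqrt{1-\beta^2}\,\xi_i\Big|,\qquad \xi_i\overset{\rm iid}{\sim}\mathcal N(0,1),\quad 0\le\beta<1.$$

This kernel is reversible and has a continuous density, so it has the form (5) with $\alpha=1$. A Gaussian random-walk Metropolis step targeting $\rho$ also qualifies, provided that proposals changing a sign are rejected.

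### 4.2 Truncated Gaussians

The numerical study of NZS concerns Gaussians truncated to an orthant, although their coupling proof does not treat boundaries. Let $e^{-U_0}$ be such a density on the positive orthant, and set

$$U(x)=U_0(|x_1|,\dots,|x_d|)+d\log2.$$

This potential is generally not differentiable, but it satisfies Assumption A.

Take standard Laplace momentum. The folding map $(x_i,p_i,v_i)\mapsto\operatorname{sign}(x_i)(x_i,p_i,v_i)$ leaves the magnitudes unchanged. It sends both zigzags for $U$ to the corresponding zigzags for $U_0$ with reflection at the walls. Identical paths remain identical after folding, so Theorem 3.3(a) holds for the reflected processes.

### 4.3 Fast mixing alone is not enough

Let $d=2$ and $U(x)=|x_1|+|x_2|+\log4$, with standard Laplace momentum and stationary start. At each refreshment, swap $|p_1|$ and $|p_2|$ with probability $1/2$, and otherwise redraw both. On each orthant this kernel is reversible and uniformly ergodic, and it has an absolutely continuous part.

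For $h<1/4$ and $nh\le1/2$, let $E_n$ be the event that at time $nh$ we have $x_1,x_2,p_2>1$ and $0<p_1<h$, and that the next refreshment is a swap. Then $\mathbb P(E_n)\ge ch$ for a constant $c>0$.

On $E_n$, the first coordinate flips within one step and hands a magnitude smaller than $h$ to the second, which flips in the following step. The events $E_n$ are disjoint, since $v_1$ cannot return to $+1$ while $x_1>0$. With probability bounded away from zero, $v^H$ therefore has two jumps less than $2h$ apart before time $1$.

Skorokhod convergence of paths with values in a finite set forces distinct jump times to have distinct limits. Hence $y^H$ does not converge. Ergodicity alone can thus replace neither (5) in Theorem 3.2 nor the coordinate-wise structure in Theorem 3.3.

## 5 Discussion

Markovian zigzag is what remains of Hamiltonian dynamics when the momentum remembers only its signs. This holds for the smooth dynamics used in standard HMC as well as for Hamiltonian zigzag. For a general kinetic energy, the instantaneous velocity keeps fluctuating and only its local average follows the zigzag velocity. Laplace momentum is distinguished by having no such fluctuation.

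Our theorems give no rate of convergence, and they do not compare the efficiencies of the samplers. We also do not claim that our conditions on the refreshment are necessary. Section 4.3 suggests that kernels which pass small magnitudes between coordinates could converge, in a weaker topology, to PDMPs that flip several coordinates at once. Classifying such limits remains open.

## References

Ambrosio, L. and Crippa, G. (2014). Continuity equations and ODE flows with non-smooth velocity. *Proc. Roy. Soc. Edinburgh A* 144, 1191–1244.

Barboni, R., Grazzi, S. and Zanella, G. (2026). Hamiltonian dynamics for sampling on discrete spaces. arXiv:2608.17961.

Bierkens, J., Fearnhead, P. and Roberts, G. (2019). The zig-zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.* 47, 1288–1320.

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.

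Chevallier, A., Power, S., Wang, A. Q. and Fearnhead, P. (2021). PDMP Monte Carlo methods for piecewise-smooth densities. arXiv:2111.05859.

Chin, A. and Nishimura, A. (2024). MCMC using bouncy Hamiltonian dynamics: a unifying framework for Hamiltonian Monte Carlo and piecewise deterministic Markov process samplers. arXiv:2405.08290.

Deligiannidis, G., Paulin, D., Bouchard-Côté, A. and Doucet, A. (2021). Randomized Hamiltonian Monte Carlo as scaling limit of the bouncy particle sampler and dimension-free convergence rates. *Ann. Appl. Probab.* 31, 2612–2662.

Duane, S., Kennedy, A. D., Pendleton, B. J. and Roweth, D. (1987). Hybrid Monte Carlo. *Phys. Lett. B* 195, 216–222.

Goldman, J. V., Sell, T. and Singh, S. S. (2021). Gradient-based Markov chain Monte Carlo for Bayesian inference with non-differentiable priors. arXiv:2103.09017.

Horowitz, A. M. (1991). A generalized guided Monte Carlo algorithm. *Phys. Lett. B* 268, 247–252.

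Monmarché, P., Rousset, M. and Zitt, P.-A. (2020). Exact targeting of Gibbs distributions using velocity-jump processes. arXiv:2008.09360.

Nishimura, A., Dunson, D. B. and Lu, J. (2020). Discontinuous Hamiltonian Monte Carlo for discrete parameters and discontinuous likelihoods. *Biometrika* 107, 365–380.

Nishimura, A., Zhang, Z. and Suchard, M. A. (2021). Zigzag path connects two Monte Carlo samplers: Hamiltonian counterpart to a piecewise deterministic Markov process. arXiv:2104.07694.

Rice, S. O. (1944). Mathematical analysis of random noise. *Bell Syst. Tech. J.* 23, 282–332; continued in 24 (1945), 46–156.

---

# Supplement

In Sections S1–S3 the processes start from $\Pi$ and $\nu$. The Hamiltonian state then has law $\Pi$ at all times, both before and after each refreshment.

This loses no generality. Our couplings have $y^H(0)=y^M(0)$, and any permitted initial law has a density with respect to $\nu$. Reweighting the coupling by this fixed integrable density gives the desired initial law, and events of vanishing probability still have vanishing probability.

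## S1 Proofs of Theorem 2.1 and Proposition 2.2

We use the one-dimensional area formula. If $A$ is absolutely continuous, $E$ is Borel and $\varphi\ge0$ is Borel, then

$$\int\varphi(a)\,\#\{t\in E:A(t)=a\}\,da=\int_E\varphi(A(t))\,|A'(t)|\,dt. \tag{S1}$$

**Proof of Theorem 2.1.** Take any Hamiltonian dynamics on $[0,h]$, with $h$ arbitrary. It suffices to show that its paths almost surely follow the event-driven rule, with finitely many events.

Let $\mathcal L$ be the set of $x$ such that, for every $v$,

$$\frac1t\int_0^t\nabla U(x+sw(v))\,ds\to\nabla U(x)\qquad\text{as }t\to0.$$

Its complement is null by Lebesgue differentiation and Fubini's theorem. Call a zero of $p_i$ *regular* if at that moment $x\in\mathcal L$, $\partial_iU(x)\ne0$, and no other momentum coordinate vanishes.

Until the first zero of a momentum coordinate, the position is $x+tw$ with $w=w(v)$, and

$$r_i(t)=r_i(0)-A_i(t),\qquad A_i(t)=\int_0^tg_i,\qquad g_i(s)=w_i\,\partial_iU(x+sw). \tag{S2}$$

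Put $\tau_i=\inf\{t:A_i(t)=r_i(0)\}$. Let $E$ be the set of $t$ for which $x+tw\notin\mathcal L$ or $g_i(t)=0$. For almost every $x$ we have $\int_E|g_i|=0$, so $A_i(E)$ is null by (S1). Hence $\tau_i\notin E$ almost surely.

Given $(x,v)$, the $\tau_i$ are independent and have no atoms at finite times. The first zero is therefore almost surely regular. By stationarity, so is the first zero after each rational time.

By Lemma S1 below, the position path is piecewise linear with velocities among the $w(v)$. At a regular zero $\tau$ it follows that

$$p_i(\tau+t)=-t\,\partial_iU(x(\tau))+o(t)$$

for $t$ of either sign. Thus the zero is isolated, and exactly the $i$-th sign changes there. The next zero is the first one after some rational time, so it is also regular. By induction, the successive zeros are all sign changes, and Lemma S1 shows that there are finitely many. This is the event-driven rule. ∎

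The following lemma holds for every momentum satisfying Assumption A.

**Lemma S1.** *Under any magnitude refreshment, the expected total number of sign changes of $p_1,\dots,p_d$ in an interval of length $t$ is at most $\Lambda t$. Consequently, $\operatorname{sign}p$ almost surely agrees at almost every time with a right-continuous, piecewise constant path in $\{\pm1\}^d$.*

**Proof.** Almost surely, no coordinate vanishes at a refreshment time, and the set of times at which one vanishes is null. Refreshments preserve signs, so it suffices to treat an interval $I$ within one step.

If $p_i$ takes alternating strict signs at $n+1$ times in $I$, then it visits every level close enough to zero at least $n$ times. By (S1), its number of sign changes is at most

$$\liminf_{\epsilon\to0}\frac1{2\epsilon}\int_I|\partial_iU(x(s))|\,\mathbf 1\{|p_i(s)|<\epsilon\}\,ds.$$

Since $z(s)\sim\pi\otimes\rho$, Fatou's lemma bounds the expectation by $|I|\,f_i(0)\int|\partial_iU|\pi$. Sum over $i$ and use (4). ∎

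**Proof of Proposition 2.2.** Choose a version of $U$ that is locally absolutely continuous on almost every line in each of the finitely many directions $w(v)$. The gradient is locally integrable on almost every such line, so the next event time is well defined there. If $w(v)=0$, the state does not move or jump.

Write $\nu(x,v)=\pi(x)\rho(O_v)$. Identity (3) gives

$$w(v)\cdot\nabla\nu(x,v)+(\lambda\nu)(x,v)=\sum_i(\lambda_i\nu)(x,F_iv). \tag{S3}$$

Let $u_n(t,x,v)$ be the density of $y^M(t)$ on the event that at most $n$ jumps have occurred, with $u_{-1}=0$. Put $x_s=x-(t-s)w(v)$ and $e_s=\exp\{-\int_s^t\lambda(x_a,v)\,da\}$. Conditioning on the last jump gives

$$u_n(t,x,v)=e_0\,\nu(x_0,v)+\int_0^te_s\sum_i\lambda_i(x_s,F_iv)\,u_{n-1}(s,x_s,F_iv)\,ds.$$

This recursion also shows inductively that the densities exist and that jump locations are absolutely continuous. The exceptional lines are therefore never used.

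By (S3), $\nu$ is a fixed point of the recursion, so $u_n\le\nu$ for all $n$. The expected number of jumps by time $t$ is thus at most $\Lambda t$, and there is no explosion. Hence $\lim_nu_n(t,\cdot)$ is a probability density bounded by $\nu$, and must equal $\nu$. ∎

## S2 Proof of Theorem 3.2

We group the steps into blocks. A block contains enough refreshments for the momentum to average out, but is short enough that it rarely contains two flips.

The *outcome* $J$ of a block is $0$ if there is no flip, $i$ if there is exactly one flip and it is in coordinate $i$, and $*$ otherwise. For the block $[0,\delta]$ with $\delta=mh$, define

$$e^H(m,h)=\frac1\delta\Big\{\mathbb P(J^H=*)+\sum_{i=1}^d\mathbb E\big|\mathbb P(J^H=i\mid z(0))-\delta\lambda_i(y^H(0))\big|\Big\}.$$

Define $e^M(\delta)$ in the same way for Markovian zigzag, conditioning on $y^M(0)$. Let $W=\max_v|w(v)|$.

**Proof of Theorem 3.2.** By Lemma S3 below, we can choose $m=m(h)$ so that $\delta=mh$, $e^H(m,h)$ and $e^M(\delta)$ all tend to zero.

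Start with $y^H(0)=y^M(0)$. At the beginning of each block, draw $(J^H,J^M)$ from a maximal coupling of their laws given the current states. Then draw each path from its conditional law given its outcome. Both processes have the correct marginal laws.

Say that a block *succeeds* if $J^H=J^M\ne*$. If the two outcome laws are $(a_j)$ and $(b_j)$, the block fails with probability at most $a_*+b_*+\sum_{i=1}^d|a_i-b_i|$.

Let $E_n$ be the event that the first $n$ blocks succeed, where $n\le n_*=\lceil T/\delta\rceil$ and $\delta\le1$. Let $N^M$ count the Markovian flips up to time $T+1$, and set

$$\Theta=\sup_{t\le T+1}\Big|x^H(t)-x^H(0)-\int_0^tw(v^H(s))\,ds\Big|+2W\delta N^M.$$

On $E_n$, the signs agree at time $n\delta$, and before that they differ only within blocks containing a flip. Hence $|x^H-x^M|\le\Theta$ on $[0,n\delta]$. Lemma S2(b) and $\mathbb EN^M=\Lambda(T+1)$ give $\mathbb E\Theta\to0$.

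Write $\nabla U=G+R$, where $G$ is bounded and Lipschitz and $\|R\|_{L^1(\pi)}$ is as small as we wish. Both positions have law $\pi$, so

$$\mathbb E\big[\,|\lambda_i(y^H(n\delta))-\lambda_i(y^M(n\delta))|\,;E_n\big]\le W\big\{2\|R\|_{L^1(\pi)}+\operatorname{Lip}(G)\,\mathbb E\Theta\big\}.$$

Summing the probabilities of $E_n\setminus E_{n+1}$ yields

$$\mathbb P(E_{n_*}^c)\le(T+1)\Big[e^H+e^M+dW\big\{2\|R\|_{L^1(\pi)}+\operatorname{Lip}(G)\,\mathbb E\Theta\big\}\Big].$$

Letting $h\to0$ and then $\|R\|_{L^1(\pi)}\to0$ shows that $\mathbb P(E_{n_*})\to1$.

The last block contains a Markovian flip with probability at most $\Lambda\delta$. On the rest of $E_{n_*}$, the flips in $[0,T]$ match in order and lie within $\delta$ of each other. The piecewise linear time change that aligns them gives $d_T(y^H,y^M)\le\Theta+(1+W)\delta$. ∎

The two remaining lemmas use the following continuity properties. Within one step, $\mathbb E|z(t)-z(s)|\le C|t-s|$. Hence, for $a\in\{1,2\}$ and $\phi\in L^a(\Pi)$,

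$$\sup_{s,t\in[0,h]}\mathbb E|\phi(z(t))-\phi(z(s))|^a\to0\qquad(h\to0), \tag{S4}$$

where $z(h)$ is read before refreshment. This is immediate for bounded Lipschitz $\phi$. It extends by density because both states have law $\Pi$.

Likewise, for either process, $\mathbb E|x(t)-x(0)|\le Ct$ and $\mathbb P\{v(t)\ne v(0)\}\le\Lambda t$. For $\phi\in L^1(\nu)$ we therefore have, uniformly in $h$,

$$\mathbb E|\phi(y(t))-\phi(y(0))|\to0\qquad(t\to0). \tag{S5}$$

Write $z_j=z(jh-)$ and $\bar\phi(x,v)=\rho(O_v)^{-1}\int_{O_v}\phi(x,p)\rho(p)\,dp$. The next lemma is an instance of the classical averaging principle.

**Lemma S2.** *Let $Q$ be of Metropolis type.*

*(a) For every $\phi\in L^1(\Pi)$,*

$$\lim_{m\to\infty}\limsup_{h\to0}\mathbb E\Big|\frac1m\sum_{j=1}^m\phi(z_j)-\bar\phi(y^H(0))\Big|=0.$$

*(b) For every $T$, $\ \mathbb E\sup_{t\le T}\big|x^H(t)-x^H(0)-\int_0^tw(v^H(s))\,ds\big|\to0$ as $h\to0$.*

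**Proof.** We first check that $Q$ is ergodic on each orthant. If $Q\mathbf 1_B=\mathbf 1_B$ almost everywhere on $O_v$, then

$$\mathbf 1_B(p)=\alpha(p)^{-1}\int_Bk(p,p')\rho(p')\,dp'\qquad\text{for almost every }p\in O_v.$$

The right side is continuous by Scheffé's lemma. Since $O_v$ is connected and $\rho>0$ almost everywhere, $B$ is trivial.

For (a), (S5) lets us subtract $\bar\phi$ from $\phi$. By density we may then assume that $\phi\in L^2(\Pi)$ and $\bar\phi=0$.

Let $P_h$ be the transition operator of one Hamiltonian step. It is a contraction on $L^2(\Pi)$ and tends strongly to the identity by (S4). Thus

$$\mathbb E[\phi(z_j)\phi(z_{j+n})]=\langle\phi,(QP_h)^n\phi\rangle\to\langle\phi,Q^n\phi\rangle.$$

The second moment of $m^{-1}\sum_j\phi(z_j)$ therefore converges to that of the same average along the stationary $Q$-chain with $x$ held fixed. The latter tends to zero as $m\to\infty$ by the mean ergodic theorem.

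For (b), take $\phi=\nabla K(p)-w(\operatorname{sign}p)$, so that $\bar\phi=0$. The quantity to be bounded is $\int_0^t\phi(z(s))\,ds$. Split it into blocks of $m$ steps, with $m$ fixed.

By (S4) and stationarity, the absolute integrals over complete blocks have total expectation at most $T\,\mathbb E|m^{-1}\sum_{j\le m}\phi(z_j)|+o(1)$. For any $M>0$, an incomplete block contributes at most

$$mhM+\int_0^T(|\phi|\mathbf 1_{|\phi|>M})(z(s))\,ds.$$

Take expectations, let $h\to0$, and then let $m,M\to\infty$. ∎

**Lemma S3.** *We have $\lim_{\delta\to0}e^M(\delta)=0$. If $Q$ is of Metropolis type, then $\lim_{m\to\infty}\limsup_{h\to0}e^H(m,h)=0$.*

The idea is to follow one particular way of producing a flip. A refreshment places the momentum close to a face, the next few refreshments leave it alone, and the force pushes it across. Such flips are isolated, and they account for almost all of the flips allowed by Lemma S1.

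**Proof.** Let $N_i$ count the flips of coordinate $i$ in the block, and put $N=\sum_iN_i$.

For Markovian zigzag, (S5) gives

$$\mathbb E[N_i\mid y(0)]=\int_0^\delta\mathbb E[\lambda_i(y(s))\mid y(0)]\,ds=\delta\lambda_i(y(0))+o(\delta)\quad\text{in }L^1.$$

Next we use the standard orderliness argument for stationary point processes. Let $N'$ count the flips in $[0,1]$. Then

$$\lfloor1/\delta\rfloor\,\mathbb E[N;N\ge2]\le\mathbb E[N';\text{ two flips in }[0,1]\text{ lie within }\delta\text{ of each other}],$$

which tends to zero by dominated convergence. Since $0\le N_i-\mathbf 1\{J=i\}\le N\mathbf 1\{N\ge2\}$, the first claim follows.

We turn to the Hamiltonian process. Realize the refreshments with independent uniform variables $\xi_j$. Refreshment $j$ *moves* if $\xi_j\le\alpha(p(jh-))$, and the new momentum is then drawn from the normalized first term of (5).

Fix an integer $M\ge2$ and put $\eta=1/M$. For $1\le j\le m-M$ and a coordinate $i$, write

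$$(x,p)=z_j,\qquad v=\operatorname{sign}p,\qquad g=v_i\partial_iU(x),\qquad p'=p(jh).$$

For $0\le l<M$, let $B_{ijl}$ be the event that:

1. $|p|\le M$, $|\nabla U(x)|\le M$, and refreshment $j$ moves;
2. $\eta\le|p'_a|\le M$ for all $a\ne i$, and $h(lg+\eta)<|p'_i|<h\{(l+1)g-\eta\}$;
3. $\xi_{j+1},\dots,\xi_{j+l}>\alpha(p')+\eta$.

Condition 2 forces $g>2\eta$. Put $S_i=\sum_{j,l}\mathbf 1_{B_{ijl}}$ and $S=\sum_iS_i$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $h\to0$ with $m$ and $M$ fixed.

*Step 1: these events occur at almost the zigzag rate.* Given the past up to time $jh-$, the expectation of $\sum_l\mathbf 1_{B_{ijl}}$ has the form $h\Gamma_i^h(z_j)$. Each layer in condition 2 has width $h[g-2\eta]^+$ and lies within $M^2h$ of the face.

The functions $k$ and $\alpha$ are continuous, and the slices of $\rho$ are continuous in $L^1$. Hence $\Gamma_i^h$ converges boundedly to

$$\Gamma_i(x,p)=\mathbf 1\{|p|,|\nabla U(x)|\le M\}\,[g-2\eta]^+\int_{C}k(p,\zeta)\sum_{l<M}\big([1-\alpha(\zeta)-\eta]^+\big)^l\,\sigma_i(d\zeta),$$

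where $C=\{\zeta\in\Sigma_{i,v}:\eta\le|\zeta_a|\le M\text{ for }a\ne i\}$ and $0^0=1$.

Symmetry of $k$ gives $\int_{O_v}k(p,\zeta)\rho(p)\,dp=\alpha(\zeta)$, and $\sum_{l\ge0}(1-\alpha)^l=1/\alpha$. By monotone convergence and (3),

$$\bar\Gamma_i(x,v)\ \uparrow\ g^+\,\frac{\sigma_i(\Sigma_{i,v})}{\rho(O_v)}=\lambda_i(x,v)\qquad(M\to\infty).$$

Thus $\epsilon_M:=\sum_i\|\lambda_i-\bar\Gamma_i\|_{L^1(\nu)}$ tends to zero. Lemma S2(a) gives

$$\limsup_{m\to\infty}\limsup_{h\to0}\frac1\delta\sum_i\mathbb E\big|\mathbb E[S_i\mid z(0)]-\delta\lambda_i(y^H(0))\big|\le\epsilon_M. \tag{S6}$$

*Step 2: they rarely occur together.* For fixed $j$ and small $h$, condition 2 makes the events $B_{ijl}$ disjoint, so $S\le m$. Conditions 1 and 2 are determined at time $jh$, and their conditional probability given the earlier past is uniformly $O(h)$. Therefore $\mathbb P(S\ge2)=O(h^2)$.

*Step 3: they produce flips.* We show that $\mathbb P(B_{ijl},\,N_i=0)=o(h)$. Shift time so that $jh=0$, write $B=B_{ijl}$, and define

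$$\mathcal E=\int_0^{Mh}|\nabla U(x(s))-\nabla U(x(0))|\,\mathbf 1\{|p_i(s)|\le2M^2h\}\,ds.$$

Suppose that $B$ occurs and $\mathcal E<\eta h$. Consider times $s<(l+1)h$. As long as no further refreshment has moved and $|p_i|$ has not exceeded $2M^2h$, we have

$$|p(s)-p'+s\nabla U(x(0))|\le\mathcal E<\eta h. \tag{S7}$$

This bound gives $|p_i(s)|\le(M^2+\eta)h<2M^2h$, so the threshold is not reached.

For $s\le lh$, it also gives $v_ip_i(s)>0$ and $|p(s)-p'|<2M^2h$. For small $h$, it follows that $p(s)\in O_v$ and, by uniform continuity on compact sets, that $\alpha(p(s))<\alpha(p')+\eta$. Condition 3 then prevents each of the next $l$ refreshments from moving.

Thus (S7) persists up to time $(l+1)h-$, where it gives $v_ip_i<0$. Coordinate $i$ has flipped within the block.

By Markov's inequality, it remains to show that $\mathbb E[\mathcal E;B]=o(h^2)$. Decompose $\nabla U=G+R$ as before. Position and momentum are independent at every fixed time, so

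$$\mathbb E\big[\,|R(x(s))|\,;\,|p_i(s)|\le2M^2h\big]\le4M^2h\,\|f_i\|_\infty\|R\|_{L^1(\pi)}.$$

Taking $s=0$ also bounds $\mathbb E[|R(x(0))|;B]$. The contribution of $R$ to $\mathbb E[\mathcal E;B]$ is therefore at most $8M^3h^2\|f_i\|_\infty\|R\|_{L^1(\pi)}$.

For the contribution of $G$, fix $\theta>0$. Speeds below $\theta/(Mh)$ account for a displacement of at most $\theta$, so

$$\mathbb P\Big\{\sup_{s\le Mh}|x(s)-x(0)|>2\theta\Big\}\le\frac{Mh}\theta\int_{|\nabla K|>\theta/(Mh)}|\nabla K|\,\rho=o(h).$$

Hence $G$ contributes at most $Mh\{2\theta\operatorname{Lip}(G)\,\mathbb P(B)+o(h)\}$, where $\mathbb P(B)=O(h)$. Divide by $h^2$ and let $h$, then $\theta$, then $\|R\|_{L^1(\pi)}$ tend to zero. This proves the claim of Step 3.

*Step 4: there are almost no other flips.* Put $I_i=\mathbf 1\{S=S_i=1,\ N_i\ge1\}$ and $I=\sum_iI_i$. Then $I_i\le N_i$ and $I\le1$. Steps 2 and 3 give $\mathbb E|S_i-I_i|=o(h)$, so (S6) holds with $I_i$ in place of $S_i$.

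Lemma S1 gives $\mathbb EN\le\delta\Lambda=\delta\int\lambda\,d\nu$. Consequently,

$$\limsup_{m\to\infty}\limsup_{h\to0}\delta^{-1}\,\mathbb E(N-I)\le\epsilon_M.$$

If $N=I$, then $N\le1$ and $N_i=I_i$ for every $i$. Both $\mathbf 1\{J=*\}$ and $|\mathbf 1\{J=i\}-I_i|$ are therefore at most $N-I$. We conclude that

$$\limsup_{m\to\infty}\limsup_{h\to0}e^H(m,h)\le(d+2)\,\epsilon_M.$$

Let $M\to\infty$. ∎

## S3 Proof of Theorem 3.3

Part (a) rests on two facts. First, starting from exponential magnitudes, Hamiltonian zigzag is close to Markovian zigzag over a short interval under any coordinate-wise refreshment. Second, an ergodic refreshment makes the magnitudes almost independent of the past path, so the first fact can be applied repeatedly.

**Proof of Theorem 3.3.** For (a), fix $n$ and put $\delta=h\lceil T/(nh)\rceil$. Then $n\delta\ge T$ and $\delta\to T/n$. Let $\hat y$ be the Hamiltonian process with additional full refreshments at times $\delta,2\delta,\dots,(n-1)\delta$.

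Insert these refreshments one at a time, starting with the last. The insertion at time $j\delta$ replaces the joint law of the past path and $r(j\delta)$ by the product of its marginals. The subsequent transition kernel is unchanged. By Lemma S5 below, the laws of $y^H$ and $\hat y$ on $[0,n\delta]$ are therefore at distance $o(1)$ as $h\to0$.

Both $\hat y$ and $y^M$ are Markov at the times $j\delta$ and have law $\nu$ there. Replacing their block kernels one at a time and using Lemma S4, their distance is at most $n\delta\,\varepsilon(\delta)$. Hence

$$\limsup_{h\to0}\big\|\operatorname{Law}(y^H|_{[0,T]})-\operatorname{Law}(y^M|_{[0,T]})\big\|\le T\sup_{\delta\le2T/n}\varepsilon(\delta).$$

Let $n\to\infty$ and take a maximal coupling given the common initial state.

For (b), let $c=\rho\{p:\nabla K(p)\ne w(\operatorname{sign}p)\}$. If the paths coincide, then $\nabla K(p(t))=w(v^H(t))$ for almost every $t\le T$. By stationarity, the expected fraction of time at which this equality holds is $1-c$. The paths therefore coincide with probability at most $1-c$.

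If $c=0$, then $K(p)=a_v+w(v)\cdot p$ on each $O_v$, for constants $a_v$. A Sobolev function has equal traces from the two sides of a face. Hence $a_v=a_{F_iv}$, and $w_j(v)=w_j(F_iv)$ for $j\ne i$. Integrability of $e^{-K}$ forces $v_iw_i(v)>0$, so the momentum is of Laplace type. ∎

**Lemma S4.** *Let the momentum be of Laplace type. There is a function $\varepsilon$, with $\varepsilon(\delta)\to0$ as $\delta\to0$, such that for every $h$ and every coordinate-wise refreshment,*

$$\big\|\operatorname{Law}(y^H|_{[0,\delta]})-\operatorname{Law}(y^M|_{[0,\delta]})\big\|\le\delta\,\varepsilon(\delta).$$

**Proof.** Condition on an initial state $(x,v)$ for which the functions $g_i$ in (S2) are locally integrable. Let $\tilde r_1,\dots,\tilde r_d$ be independent processes that start from $\mu$, move with velocities $-g_i$, and are refreshed by $q$ at times $h,2h,\dots$. Let $\tau_i$ be the time at which $\tilde r_i$ hits zero.

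By Theorem 2.1, the smallest $\tau_i$ gives the time and coordinate of the first Hamiltonian flip. The first Markovian flip is given in the same way by independent clocks $\tau_i^M$ with hazard rates $g_i^+$. We compare the clocks of one coordinate and drop the index.

We claim that

$$\mathbb P\{\tau>t,\ \tilde r(t)\in dr\}\le e^{-A(t)}\mu(dr).$$

Indeed, translation by $-a$ multiplies the function $e^{-r}$ by $e^{-a}$, killing only removes mass, and $q$ preserves multiples of $\mu$. In particular, $\mathbb P(\tau\le\delta)\ge1-e^{-A(\delta)}$.

Let $E\subset(jh,(j+1)h]$ be Borel. The first hit of zero cannot occur where $A'$ exists and is negative, so let $E'$ be $E$ with those points removed. If $\tau\in E$, then $\tau>jh$ and $\tilde r(jh)+A(jh)\in A(E')$. The preceding bound and (S1) give

$$\mathbb P(\tau\in E)\le\int_{A(E')}e^{-a}\,da\le\int_Eg^+e^{-A}\,dt.$$

Thus $\tau$ has a density bounded by $u=g^+e^{-A}$, and its mass on $[0,\delta]$ is at least $1-e^{-A(\delta)}=\int_0^\delta ge^{-A}$. The clock $\tau^M$ has both properties as well, since $A(t)\le\int_0^tg^+$.

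Identify all clock values beyond $\delta$, and let $f$ and $f^M$ be the two densities on $[0,\delta]$. The distance between the clocks is

$$\max\Big\{\int_0^\delta(f-f^M)^+,\int_0^\delta(f^M-f)^+\Big\}\le\int_0^\delta u-\Big[\int_0^\delta ge^{-A}\Big]^+=\min\Big\{\int_0^\delta g^+e^{-A},\int_0^\delta g^-e^{-A}\Big\}. \tag{S8}$$

We now average over $x$, with $v$ fixed. Write $w_i\partial_iU=G_i+R_i$ with $G_i$ bounded and Lipschitz, and put $R=\sum_i|R_i|$. Define

$$t_x=\sup\Big\{t\le\delta:\sum_i\int_0^t|g_i|\le1\Big\},\qquad \chi(x)=\int_0^{t_x}R(x+sw)\,ds.$$

For $s\le t_x$ we have $\pi(x)\le e\,\pi(x+sw)$. Hence $\int\chi\,\pi\le e\,\delta\|R\|_{L^1(\pi)}$.

Take $\delta$ so small that $\delta\sum_i\|G_i\|_\infty\le1/2$. If $t_x<\delta$, then $\chi(x)\ge1/2$, so $e\chi(x)>1$. If $t_x=\delta$, then $e^{-A_i}\le e$ on $[0,\delta]$, and

$$\min\Big\{\int_0^\delta g_i^+,\int_0^\delta g_i^-\Big\}\le\int_0^\delta|g_i(s)-G_i(x)|\,ds\le\operatorname{Lip}(G_i)|w|\delta^2+\int_0^\delta|R_i(x+sw)|\,ds.$$

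In both cases the first flips, censored at $\delta$, have conditional laws within $e\chi(x)+C_G\delta^2$ of each other. Integrate over the initial state and recall that $\|R\|_{L^1(\pi)}$ is arbitrarily small. The joint laws of the initial state and the first flip therefore differ by $o(\delta)$, uniformly in $h$ and $q$.

Finally, let $N^H$ and $N^M$ count the flips in $[0,\delta]$. Lemma S3 gives $\mathbb P(N^M\ge2)=o(\delta)$ and $\mathbb P(N^M\ge1)=\Lambda\delta+o(\delta)$. By Lemma S1 and the comparison just proved,

$$\mathbb P(N^H\ge2)\le\mathbb EN^H-\mathbb P(N^H\ge1)\le o(\delta),$$

again uniformly. A path with at most one flip is determined by its initial state and that flip. ∎

**Lemma S5.** *Assume (i) or (ii) of Theorem 3.3, and fix $t_0>0$. As $h\to0$, uniformly over refreshment times $t\ge t_0$,*

$$\big\|\operatorname{Law}(y^H|_{[0,t]},r(t))-\operatorname{Law}(y^H|_{[0,t]})\otimes\mu^{\otimes d}\big\|\to0.$$

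**Proof.** For $a\in\mathbb R$, let $T_a$ be the deterministic kernel that sends $r$ to $r-a$ if $r>a$, and fixes $r$ otherwise. For $\mathbf a\in\mathbb R^m$, put

$$q_{\mathbf a}=T_{a_1}q\cdots T_{a_m}q,\qquad \Delta_m(\mathbf a)=\int\|q_{\mathbf a}(r,\cdot)-\mu\|\,\mu(dr).$$

Let $s=t-mh\ge0$. Build a surrogate that agrees with the process up to time $s$ and then continues along a straight line. Its $i$-th magnitude evolves by $q_{\mathbf a_i}$, independently over $i$, where $\mathbf a_i$ lists the integrals of $w_i\partial_iU$ over the next $m$ steps of that line.

The process and the surrogate can be made to agree unless a flip occurs in $[s,t]$. By Lemma S1, this has probability at most $\Lambda mh$.

The surrogate path on $[0,t]$ is determined at time $s$. Moreover, $\mathbf a_i$ is a function of $y^H(s)$, and $r(s)\sim\mu^{\otimes d}$ is independent of $y^H(s)$. Conditioning on the past at time $s$ therefore bounds the distance in the lemma by

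$$2\Lambda mh+\sum_i\mathbb E\,\Delta_m(\mathbf a_i). \tag{S9}$$

Since $y^H(s)\sim\nu$, the law of $\mathbf a_i$ does not depend on $t$. Its $\ell^1$ norm tends to zero in probability whenever $mh\to0$.

*Case (ii).* We have $\|\mu T_a-\mu\|\le|a|$. Contraction and telescoping give

$$\Delta_m(\mathbf a)\le(1-\gamma_h)^m+\sum_j|a_j|.$$

Take $m=\lceil(h\gamma_h)^{-1/2}\rceil$, so that $m\gamma_h\to\infty$ and $mh\to0$. Since $\Delta_m\le1$, the bound (S9) tends to zero.

*Case (i).* It suffices to prove that

$$\lim_{m\to\infty}\limsup_{\mathbf a\to0}\Delta_m(\mathbf a)=0. \tag{S10}$$

As is customary for Harris chains, split $q=q^{c}+q^{s}$. Here $q^c(r,dr')=\kappa(r,r')\mu(dr')$ is the absolutely continuous part, with $\kappa$ jointly measurable. For a signed kernel $L$, put $\|L\|_*=\int|L(r,\cdot)|((0,\infty))\,\mu(dr)$.

The kernels $q$, $q^s$ and $T_a$ are sub-Markov. They satisfy $\mu q^s\le\mu q=\mu$, and $\mu T_a\le4\mu$ for $|a|\le1$. They therefore act boundedly on $L^1(\mu)$, both on functions and on densities. In both actions $T_a$ tends strongly to the identity as $a\to0$, as one checks first on continuous functions of compact support.

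Expand $q_{\mathbf a}$ according to the first use of $q^c$:

$$q_{\mathbf a}=T_{a_1}q^s\cdots T_{a_m}q^s+\sum_{j=1}^mX_j\,q^c\,Y_j,$$

where $X_j=T_{a_1}q^s\cdots q^sT_{a_j}$ and $Y_j=T_{a_{j+1}}q\cdots T_{a_m}q$.

Each summand $X_jq^cY_j$ is linear in $\kappa$. Near $\mathbf a=0$, its norm is at most $4^m\|\kappa\|_{L^1(\mu\otimes\mu)}$. If $\kappa$ is replaced by a product $\varphi(r)\psi(r')$, the summand becomes $(X_j\varphi)(r)\,((\psi\mu)Y_j)(dr')$, which is continuous at $\mathbf a=0$ in $\|\cdot\|_*$. Finite sums of products are dense in $L^1(\mu\otimes\mu)$, so this continuity holds for the actual $\kappa$.

The first term of the expansion is nonnegative, and its norm converges to $\int(q^s)^m1\,d\mu$. Consequently,

$$\limsup_{\mathbf a\to0}\|q_{\mathbf a}-q^m\|_*\le2\int(q^s)^m1\,d\mu.$$

The functions $(q^s)^m1$ decrease to some $\psi$ with $q^s\psi=\psi$. Integrating $q\psi=\psi+q^c\psi$ against $\mu$ gives $q^c\psi=0$ and $q\psi=\psi$ almost everywhere. By (i), $\psi$ is almost everywhere constant. Since $\kappa$ is not almost everywhere zero, this constant is zero.

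Hence $\int(q^s)^m1\,d\mu\to0$. Condition (i) also gives $\Delta_m(0)\to0$ by bounded convergence. This proves (S10). ∎

## S4 Proof of Theorem 3.4

With a continuous force, locally uniform estimates take the place of stationarity. In the Laplace case, the argument is essentially that of NZS with a modulus of continuity replacing their Hessian bound.

**Proof.** Let $\mathcal B$ be the closed ball of radius $1+(T+1)W$ around the initial position. Let $\omega$ be a modulus of continuity of $\nabla U$ on the unit neighborhood of $\mathcal B$. All estimates below are uniform over steps that start from $(x,v)$ with $x\in\mathcal B$ and a freshly drawn momentum.

Outside an event of probability $o(h)$, we have $|p|\le h^{-1/2}$. The position then moves by $O(h^{1/2})$ during the step, and the force changes by at most $\omega_h=\omega(Ch^{1/2})$, which tends to zero. Only coordinates with $|p_i|=O(h)$ can vanish, and the probability that there are two of them is $O(h^2)$.

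Put $g=v_i\partial_iU(x)$. There are two cases.

- If $g\le\omega_h$, then $p_i$ can vanish only when $|p_i|\le2h\omega_h$, which has probability $o(h)$.
- If $g>\omega_h$, then $v_ip_i$ has strictly negative derivative throughout the step. It crosses zero once if $|p_i|<h(g-\omega_h)$, and not at all if $|p_i|>h(g+\omega_h)$.

Assign the outcome $*$ to the exceptional events above. Outside them, the step is well defined. By (3), the density of $|p_i|$ at zero, given the orthant, is $|w_i(v)|$. Therefore

$$\mathbb P(J=i)=h\lambda_i(x,v)+o(h),\qquad \mathbb P(J=*)=o(h).$$

Markovian zigzag satisfies the same estimates because its rates are continuous.

Use the coupling of Section S2 with blocks of one step, drawing the momentum as part of the block. Fix $\theta\in(0,1)$. Stop at the first failed step, or at the first grid time with $|x^H-x^M|>\theta$. Every step begun before stopping and before time $T$ starts in $\mathcal B$. The probability of stopping through a failure is thus at most $C\omega(\theta)+o(1)$.

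Throughout the successful steps,

$$|x^H-x^M|\le\max_n\Big|h\sum_{j<n}\big\{\nabla K(p(jh))-w(v^H(jh))\big\}\Big|+C\big(h^{1/2}+hN^M\big),$$

where the sum is stopped with the coupling and $N^M$ counts Markovian flips up to time $T+1$. Indeed, a complete Hamiltonian step has displacement $h\nabla K(p(jh))$, with an error of $O(h^2)$ if there is no flip and $O(h)$ otherwise. An incomplete step contributes $O(h^{1/2})$.

The sum is a martingale with variance $O(h)$. By Doob's inequality, the right side tends to zero in probability. Let $h\to0$ and then $\theta\to0$. The conclusion of Theorem 3.2 follows as in Section S2.

In the Laplace case, apply (S8) with $\delta=h$. The first events of the two processes have laws within $O(h\omega_h)$ of each other. Outside an event of probability $o(h)$, the first event determines the whole step. The step laws from a common state in $\mathcal B$ are therefore uniformly $o(h)$ apart. Coupling them maximally over $\lceil T/h\rceil$ steps proves (6). ∎
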